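# Detecting Abrupt Changes in Pairwise Comparisons When the Schedule Reacts to the Results

Claude

*Autonomous unpublished manuscript*

## Abstract

We study change point detection in a stream of pairwise comparisons among $n$ items when the rule that selects the pairs is unknown, varies over time and may react to earlier outcomes. Let $\Delta$ be the spacing between change points, $\kappa$ the size of a change, and $m\asymp\Delta/n$ the number of games per item. For well-connected schedules with $m$ at least polylogarithmic, we determine the minimax detection threshold up to logarithmic factors. For every analytic link function, including the Bradley-Terry-Luce and Thurstone links, the threshold is $\Delta\kappa^2\asymp n^{3/2}$, whereas tests based on win-loss tables need $n^2$. For links of smoothness $s$, the threshold is $n^{3/2}+n^2m^{-(s-1)}$ if the schedule is drawn in advance, and $n^{3/2}+n^2m^{-(s-1)/2}$ if it reacts to the results. Feedback thus halves the exponent gained from smoothness. These rates are attained by one polynomial-time estimator that removes bias to high order without knowledge of the scheduling rule. It also yields an online procedure for multiple change points on general comparison graphs.

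## 1 Introduction

Rankings of teams, players and language models are usually computed from pairwise comparisons. In the standard models each of $n$ items has a latent score $\theta_i$, and item $i$ beats item $j$ with probability $\psi(\theta_i-\theta_j)$ for an increasing *link* $\psi$. The logistic link gives the Bradley-Terry-Luce (BTL) model (Bradley and Terry, 1952; Luce, 1959). The Gaussian link gives the model of Thurstone (1927).

Li, Wang and Rinaldo (2022) studied how to locate abrupt changes in BTL scores from one comparison per time step. Write $\Delta$ for the spacing between changes and $\kappa$ for their Euclidean size. Suppose the pairs are drawn independently and uniformly, and ignore logarithms and the number of changes. Their penalized likelihood method is then consistent when $\Delta\kappa^2\gg n^2$, with localization error $n^2/\kappa^2$. They conjectured that both orders are optimal. They also asked about other ranking models, online detection and temporal dependence.

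An important source of temporal dependence is the schedule itself. Swiss tournaments and matchmaking platforms choose opponents from past results. The record of an item can then change merely because its opponents have changed. Correcting for this requires the opponents' scores, yet the changes of interest may be much smaller than the error in estimating those scores. The later schedule can also be correlated with that error.

**Contributions**

- **Sharp detection thresholds.** For well-connected schedules with $m\asymp\Delta/n$ games per item, we prove matching upper and lower bounds in the four settings below (Theorem 3). The first row is exact up to constants, and the others up to logarithmic factors.

| Link | Schedule | Tests | Threshold for $\Delta\kappa^2$ |
|---|---|---|---|
| analytic | drawn in advance, or reacting | all | $n^{3/2}$ |
| smoothness $s$ | drawn in advance | all | $n^{3/2}+n^2m^{-(s-1)}$ |
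| smoothness $s$ | reacting to results | all | $n^{3/2}+n^2m^{-(s-1)/2}$ |
| any smooth link | reacting to results | based on win-loss tables | $n^2$ |

- **A method that needs no model of the schedule.** We construct an estimator whose error is a sub-Gaussian martingale of Cramér–Rao order plus a remainder. For analytic links the remainder is negligible (Theorem 1). The estimator gives an online algorithm for multiple change points (Theorem 2).

Theorem 2 disproves both conjectures of Li et al. in their own model. The table explains when their $n^2$ is nevertheless the right order: for rough links, and for tests that discard the order of the games under a reacting schedule.

**Related work**

Han and Lee (2024) add item covariates to the BTL change point model. For a common design in both samples, Rastogi et al. (2022) prove two-sample bounds that correspond to $n^2$ from above and, for parametric models, to $n^{3/2}$ from below. Square-root dependence on dimension is familiar for Gaussian means (Liu et al., 2021; Pilliat et al., 2020). Our inner-product statistic follows Chen and Qin (2010). What is new here is the effect of an unknown and changing schedule.

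Hamilton and Tawn (2024) correct the bias of BTL estimates under adaptive scheduling by re-simulating the scheduling rule, which must therefore be known. In linear regression, adaptivity can inflate the variance of one coordinate by the dimension (Khamaru et al., 2021). Lin et al. (2023) avoid this when few covariates are adaptive and the sample size exceeds the squared dimension.

The linear step of our estimator is the decorrelation of Deshpande et al. (2018), which is closely related to reverse experience replay (Jain et al., 2021). We average it as in Polyak and Juditsky (1992). High-order bias correction and smoothness thresholds are known for independent data (Robins et al., 2008; Koltchinskii and Zhilova, 2021). Our correction orders its terms in time so that they remain martingale increments under feedback. Its evaluation by triangular matrices recalls Kong and Valiant (2017). The lower bounds use moment matching (Lepski et al., 1999). The failure of likelihood-based tests is related to the example of Robins and Ritov (1997).

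## 2 Model and assumptions

At time $t\in[T]$ we observe a pair, encoded as $x_t=e_{i_t}-e_{j_t}$, and an outcome $y_t\in\{0,1\}$. Let $\mathcal F_t$ be generated by the observations up to time $t$. We assume
$$\mathbb P(y_t=1\mid\mathcal F_{t-1},x_t)=\psi(x_t^\top\theta^*(t)),\qquad \theta^*(t)\in\Theta_B=\{\theta:\mathbf 1^\top\theta=0,\ \|\theta\|_\infty\le B\}.\tag{1}$$

The *schedule* is the sequence of conditional laws of $x_t$ given $\mathcal F_{t-1}$. It is arbitrary and unknown. We call it *oblivious* if all pairs are drawn before any game is played, and *adaptive* in general.

The scores are constant on each interval $(\eta_k,\eta_{k+1}]$, where $0=\eta_0<\eta_1<\dots<\eta_{K+1}=T$. Put
$$\Delta=\min_{0\le k\le K}(\eta_{k+1}-\eta_k),\qquad \kappa=\min_{1\le k\le K}\|\theta^*(\eta_k+1)-\theta^*(\eta_k)\|_2 .$$

**Assumption 1 (Link).** The link is known, satisfies $\psi(-u)=1-\psi(u)$, and belongs to the class $\Psi(s,\Lambda)$ for some $s>1$ and $\Lambda\ge1$. This means that for $u,u+v\in[-2B,2B]$ and integers $1\le k<s$,
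$$\psi'(u)\ge\frac1\Lambda,\qquad |\psi^{(k)}(u)|\le k!\,\Lambda^k,\qquad \Big|\psi(u+v)-\sum_{0\le k<s}\frac{\psi^{(k)}(u)}{k!}v^k\Big|\le(\Lambda|v|)^s .$$

By Cauchy's estimates, an analytic link with positive derivative lies in $\Psi(s,\Lambda)$ for all integers $s\ge2$, with a single $\Lambda$. Unless stated otherwise, constants $C,c,C_0,C_1,\dots$ depend only on $\Lambda$.

We require only that the realized schedule keeps the items connected. Divide time into *rounds* of $W$ games, and let $L_r=\sum x_tx_t^\top$ be the Laplacian of round $r$. Fix $D\ge1$ and a positive semidefinite matrix $\bar L$ whose kernel is spanned by $\mathbf 1$. Define the observable event
$$\mathcal E=\{\text{in every complete round } r,\ L_r\succeq W\bar L\text{ and no item plays more than }D\text{ games}\}.$$
We write
$$\ell=\log(nT),\qquad \mu=\lambda_2(\bar L),\qquad \Omega=\frac{2D\ell}{W\mu},\qquad \Pi=I-\mathbf 1\mathbf 1^\top/n,$$
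and $\bar L^+$ for the pseudoinverse of $\bar L$. On $\mathcal E$ we have $W\bar L\preceq 2D\,\Pi$, so $\Omega\ge\ell$. Also $\operatorname{tr}\bar L\le2$, so $\mu\le2$.

**Remark 1 (Examples).** Suppose each pair is an edge of a connected graph $\mathcal G=([n],E)$, and that, given the past, each edge has probability between $1/(A|E|)$ and $A/|E|$. The case $A=1$ is the model of Li et al. Take
$$W=\lceil C_A|E|\ell/\lambda_2(L_{\mathcal G})\rceil,\qquad \bar L=\frac{L_{\mathcal G}}{2A|E|},\qquad D=\frac{2AWd_{\max}}{|E|}.$$
Each draw can be coupled to be uniform with probability $1/A$. The matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1) and the scalar Chernoff bound then give $\mathbb P(\mathcal E)\ge1-(nT)^{-5}$. Here $\Omega=8A^2\ell\,d_{\max}/\lambda_2(L_{\mathcal G})$. In general, $\mathcal E$ does not require the schedule to be random at all.

## 3 Main results

We first estimate the scores on an interval without a change. Linearizing around a pilot estimate leaves nonlinear terms in the pilot's error $h$. Plugging in estimates of $h$ from earlier games is unsafe, because the later schedule can react to their errors. We instead estimate each factor of each nonlinear term from its own block of *later* games, and repeat recursively. Set
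$$N_0=\lceil C_0(D\ell^2+\Omega^7)/\mu\rceil,\qquad J=\lceil30\ell\rceil .$$

> **Algorithm 1 (Time-ordered bias correction).**
> **Input:** an interval $\mathcal I$ of length $N\ge N_0$.
>
> 1. From the complete rounds in $\mathcal I$, form consecutive blocks $0,1,\dots,J$, each with an even number of rounds. Blocks 0 and 1 have at least $N/10$ games, and the others at least $N/(10J)$.
> 2. Extend $\psi$ affinely outside $[-2B,2B]$. Solve $\sum x_t(y_t-\psi(x_t^\top\vartheta))=0$ over block 0, with $\vartheta\perp\mathbf 1$. Set $\vartheta=0$ if there is no unique solution. Clip $\vartheta$ to $[-B,B]^n$ and recenter it to obtain $\tilde\theta$.
> 3. Suppose block $j\ge1$ has $2R$ rounds, with boundaries $\tau_0<\dots<\tau_{2R}$. For $t$ in this block put
> $$\rho=\frac{160\,\ell}{RW\mu},\qquad A_t=I-\rho x_tx_t^\top,\qquad w_t=\frac\rho R\sum_{i<R:\ \tau_i<t}A_{\tau_i+1}\cdots A_{t-1}x_t .$$
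> 4. With $u_t=x_t^\top\tilde\theta$, sums over block $j$, and integers $2\le k<s$, define
> $$Z_j=\sum_tw_t\frac{y_t-\psi(u_t)}{\psi'(u_t)},\qquad \mathcal T_{j,k}[v_1,\dots,v_k]=-\sum_tw_t\frac{\psi^{(k)}(u_t)}{k!\,\psi'(u_t)}\prod_{l=1}^kx_t^\top v_l .$$
> 5. For $a=J,\dots,1$, set $H_{a,a+1}=Z_a$. For $a+2\le b\le J+1$, set
> $$H_{a,b}=\sum_{2\le k<s}\ \sum_{a+1=b_0<\dots<b_k=b}\mathcal T_{a,k}[H_{b_0,b_1},\dots,H_{b_{k-1},b_k}].$$
>
> **Output:** $\hat\theta(\mathcal I)=\tilde\theta+\sum_{b=2}^{J+1}H_{1,b}$.

Step 2 is a convex problem. For each game $t$, the inner sum in Step 5 reduces to an entry of the $k$th power of the triangular matrix $(x_t^\top H_{a',b'})$. The algorithm therefore runs in polynomial time.

**Theorem 1.** Let Assumption 1 hold, and let $\theta^*(t)=\theta$ on $\mathcal I=(t_0,t_0+N]$ with $N\ge N_0$. Under every schedule,
$$\hat\theta(\mathcal I)=\theta+\xi+r,$$
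where $\xi$ and $r$ are functions of $\theta$ and of the data in $\mathcal I$, and
$$\mathbb E\big[e^{\langle a,\xi\rangle}\mid\mathcal F_{t_0}\big]\le\exp\big(C_1a^\top\bar L^+a/N\big)\quad\text{for all }a\in\mathbb R^n,\tag{2}$$
$$\mathbb P\big(\mathcal E,\ \|r\|_\infty>\beta_N\big)\le(nT)^{-15},\qquad \beta_N=C_1\Omega\Big(\frac{C_1\Omega^3}{\mu N}\Big)^{s/2}+(nT)^{-15}.\tag{3}$$
For an analytic link, the choice $s=J$ gives $\beta_N\le2(nT)^{-15}$.

In every direction, the variance in (2) has the order of the Cramér–Rao bound for $N$ independent pairs with $\mathbb E x_tx_t^\top=\bar L$.

To detect a change at time $t$, let $\hat\theta_1,\dots,\hat\theta_4$ be the estimates on the four consecutive intervals of length $N$ that make up $(t-2N,t+2N]$. Define
$$U(t,N)=\langle\hat\theta_1-\hat\theta_3,\ \hat\theta_2-\hat\theta_4\rangle,$$
$$\nu_N(u)=C_2\Big\{\frac{\|\bar L^+\|_F\sqrt u+u/\mu}{N}+n\beta_N^2+n\beta_N\sqrt{\frac{\ell}{\mu N}}\Big\}.\tag{4}$$

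> **Algorithm 2 (Online scan).** Set $t_0=0$. For $t=1,\dots,T$, check whether some $N\in\{N_0,2N_0,4N_0,\dots\}$ with $t-4N\ge t_0$ satisfies $U(t-2N,N)>\nu_N(10\ell)$. If so, report $t$ as a change point and set $t_0=t$.

**Assumption 2 (Signal-to-noise ratio).** We have $\Delta\ge4N^*$, where $N^*$ is the smallest $N\in\{N_0,2N_0,4N_0,\dots\}$ with $\nu_N(10\ell)\le\kappa^2/3$.

**Theorem 2.** Under Assumptions 1 and 2 and any schedule, with probability at least $\mathbb P(\mathcal E)-(nT)^{-5}$, Algorithm 2 reports exactly $K$ points, and
$$0<\hat\eta_k-\eta_k\le2N^*\qquad\text{for all }k\in[K].$$
If $K=0$, Assumption 2 is not needed.

**Remark 2 (On the topology of the graph).** For an analytic link, Assumption 2 holds when $\Delta$ exceeds a constant multiple of
$$N_0+\frac{\|\bar L^+\|_F\sqrt\ell+\ell/\mu}{\kappa^2}.$$
The localization error is then at most of this order. On the complete graph of Remark 1, the order is
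$$n\ell^7+\frac{n^{3/2}\sqrt\ell+n\ell}{\kappa^2}.$$
For $\kappa^2\le\sqrt n/\ell^7$ and $\ell\le n$, this is smaller by a factor of order at least $\sqrt n$ than both quantities conjectured optimal by Li et al. On poorly connected graphs, or for changes of nearly maximal size, the term $N_0$ can make their bounds better than ours.

We now turn to optimality. Let $T=2\Delta$ and $\Delta=2nm$, with $m$ an even integer. Call a schedule *balanced* if every round of $W=2n$ games surely has maximal degree at most 10 and algebraic connectivity at least $1/6$.

Consider testing "no change" against "one change, at time $\Delta$, of size at least $\kappa$". Let $\kappa_*$ be the infimum of those $\kappa$ for which some test has worst-case type I error plus worst-case type II error at most $1/4$. The worst case is taken jointly over scores in $\Theta_B$ and balanced schedules. The schedule may thus be tuned to the scores, as on a platform with private ratings.

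A *table test* is one that uses only the number of wins of each item over each other item in each of the two segments.

**Theorem 3.** Fix $B>0$ and $s>1$, and let $\Lambda$ be large enough in terms of them. For all large $n$ and all $m\ge C\ell^7$, the following hold, with constants depending only on $B,s,\Lambda$ (in (a), on $B$ and the link).

**(a)** For every analytic link with positive derivative, and for both oblivious and adaptive schedules,
$$\kappa_*^2\asymp\sqrt n/m .$$

**(b)** For oblivious schedules,
$$c\Big\{\frac{\sqrt n}m+\frac n{(m\ell)^s}\Big\}\le\sup_{\psi\in\Psi(s,\Lambda)}\kappa_*^2\le C\Big\{\frac{\sqrt n}m+\frac{n\,\ell^{3s+2}}{m^s}\Big\}.$$

**(c)** For adaptive schedules,
$$c\Big\{\frac{\sqrt n}m+\frac n{(m\ell)^{(s+1)/2}}\Big\}\le\sup_{\psi\in\Psi(s,\Lambda)}\kappa_*^2\le C\Big\{\frac{\sqrt n}m+\frac{n\,\ell^{3s+2}}{m^{(s+1)/2}}\Big\}.$$

**(d)** For adaptive schedules, table tests, and every $\psi\in\Psi(s,\Lambda)$,
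$$\frac{c\,n}{m\log n}\le\kappa_*^2\le\frac{C\,n}m .$$

Multiplying by $\Delta=2nm$ gives the table in Section 1. A procedure that recovers the number of change points is in particular a test. Parts (a) and (c) therefore show that Assumption 2 is sharp for balanced schedules, up to logarithmic factors.

**Remark 3 (On the price of feedback).** A link of smoothness $s$ leaves an error of order $m^{-s/2}$ per item. Under an oblivious schedule this error is independent of the noise in other intervals, and it costs its own square. An adaptive schedule can align it with earlier noise, which has order $m^{-1/2}$, and then it costs the product of the two.

Up to logarithms, the threshold $n^{3/2}$ thus needs $n^{1/(2s-2)}$ games per item without feedback, and the square of that number with feedback. For $s=2$ and $m=\sqrt n$, feedback raises the threshold from $n^{3/2}$ to $n^{7/4}$. This happens even though every single round is an expander.

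**Remark 4 (On the order of the games).** The likelihood function of each segment depends only on its table. Part (d) thus covers the likelihood ratio test at the given split, and all tests built from the two segments' maximum likelihood estimates, spectral rankings or Borda counts. Comparing (a) with (d), the order of the games is worth a factor of nearly $\sqrt n$, even in the BTL model. Part (d) does not cover procedures that compare several splits, since these see part of the order.

## 4 Conclusions

The detection threshold for pairwise comparisons depends on the smoothness of the link, on whether the schedule reacts to results, and on whether the test uses the order of the games. We have determined it up to logarithmic factors for balanced schedules with at least polylogarithmically many games per item.

Several limitations remain. The link must be known. The hard links in Theorem 3(b) and (c) depend on $n$ and $m$, so a particular rough link may be easier. We have not optimized the powers of $\Omega$ and $\ell$, and we do not claim that the localization error is optimal when $\Delta\gg N^*$. The method has not been evaluated numerically.

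## Appendix: Proof

Section A.1 proves the three theorems. It relies on the propositions in Section A.2 and the lemmas in Section A.3. The constant $C_0$ is chosen last, and large.

### A.1 Proof of main theorems

**Proof of Theorem 1.** The interval contains at least $C_0\Omega\ell/2-2$ complete rounds, so Step 1 is feasible. Since $\mu N\ge C_0D\ell^2$, every block has $\rho\le1/(2D)$, and Lemma 2 applies. Put
$$h=\theta-\tilde\theta,\qquad \chi=640\,\Omega,\qquad \varrho=\frac1{2\sqrt\Omega},\qquad \varepsilon=C\sqrt{\frac{\Omega^3}{\mu N}} .$$
Because $\mu N\ge C_0\Omega^7$, we have $48\chi\Lambda^3\varepsilon\le\varrho^2$.

*Step 1: one equation per block.* Let $\omega_t=(y_t-\psi(x_t^\top\theta))/\psi'(u_t)$. Given $(\mathcal F_{t-1},x_t)$, this variable is centered and lies in an interval of length at most $\Lambda$. By Assumption 1,
$$\frac{y_t-\psi(u_t)}{\psi'(u_t)}=x_t^\top h+\sum_{2\le k<s}\frac{\psi^{(k)}(u_t)}{k!\,\psi'(u_t)}(x_t^\top h)^k+\omega_t+b_t,\qquad |b_t|\le\Lambda(2\Lambda\|h\|_\infty)^s .$$
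Multiply by $w_t$ and sum over block $j$. Since $h\perp\mathbf 1$,
$$Z_j+\sum_k\mathcal T_{j,k}[h,\dots,h]=h+\xi_j+r_j,\tag{5}$$
where
$$\xi_j=\sum_tw_t\omega_t,\qquad r_j=\Big(\sum_tw_tx_t^\top-\Pi\Big)h+\sum_tw_tb_t .$$

*Step 2: a good event.* By Lemma 3, and by Lemmas 1 and 2(ii), outside a subset of $\mathcal E$ of probability $(nT)^{-15}$ we have
$$\|h\|_\infty\le\varepsilon,\qquad \max_j\|\xi_j\|_\infty\le C\sqrt{J\ell/(\mu N)}\le\varepsilon .$$
Call the rest of $\mathcal E$ the good event. On it, Lemma 2(i) and (iii) give
$$\|r_j\|_\infty\le(nT)^{-19}\varepsilon+\chi\Lambda(2\Lambda\varepsilon)^s .\tag{6}$$

The coefficients in $\mathcal T_{j,k}$ are at most $\Lambda^{k+1}$ in absolute value, and $|x_t^\top v|\le2\|v\|_\infty$. So for $p\in\{2,\infty\}$ and any index $l$, Lemma 2(iii) gives
$$\|\mathcal T_{j,k}[v_1,\dots,v_k]\|_p\le\chi\Lambda^2(2\Lambda)^{k-1}\|v_l\|_p\prod_{l'\ne l}\|v_{l'}\|_\infty .\tag{7}$$
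If $s>2$, then (5)–(7) and $\chi\Lambda^3\varepsilon\le1/192$ give $\|Z_j\|_\infty\le3\varepsilon$.

*Step 3: expansion of the error.* Proposition 1 and (5) give
$$\hat\theta-\theta=\sum_{j=1}^JV_j(\xi_j+r_j)-V_{J+1}h .$$
Here $V_1=I$, and $V_j$ is determined before block $j$ begins. On the good event, $\|V_{j+1}\|_{p\to p}\le\varrho^j$ for $p\in\{2,\infty\}$. This also holds when $s\le2$, since then $V_j=0$ for $j\ge2$.

*Step 4: the martingale part.* Write $\sum_jV_j\xi_j=\sum_tg_t\omega_t$, where $g_t=V_jw_t$ for $t$ in block $j$. The vector $g_t$ is determined by $(\mathcal F_{t-1},x_t)$. It is orthogonal to $\mathbf 1$, because $w_t$ and all values of $\mathcal T_{1,k}$ are. On the good event, Lemma 2(ii) gives
$$\sum_tg_tg_t^\top\preceq\frac{320}N\bar L^++\frac{320J}{\mu N}\sum_{j\ge1}\varrho^{2j}\,\Pi\preceq\frac CN\bar L^+ .\tag{8}$$
The last step uses $\sum_{j\ge1}\varrho^{2j}\le1/(3\Omega)$ and $\Pi\preceq(2D/W)\bar L^+=(\mu\Omega/\ell)\bar L^+$.

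Define $\xi=\sum g_t\omega_t$, summing only over those $t$ for which $\sum_{t'\le t}g_{t'}g_{t'}^\top\preceq C\bar L^+/N$. This condition is decided before $y_t$ is drawn. Lemma 1 therefore gives (2), whether or not $\mathcal E$ occurs.

On the good event no term is dropped. There $r=\hat\theta-\theta-\xi$ satisfies
$$\|r\|_\infty\le2\max_j\|r_j\|_\infty+2^{-J}\varepsilon .$$
Together with (6), this proves (3).

Finally, let $s=J$. We have $C_1\Omega^3/(\mu N)\le1/4$ and $C_1\Omega\le\mu N\le2T$. So the first term of $\beta_N$ is at most $2T\,2^{-J}\le(nT)^{-15}$. ∎

**Proof of Theorem 2.** Apply Proposition 2 with $u=10\ell$ to all pairs $(t,N)$ that satisfy its hypothesis. There are at most $T^2$ of them. So outside a subset of $\mathcal E$ of probability $(nT)^{-5}$:

- no window contained in a single segment triggers a report;
- for each $k$, $U(\eta_k,N^*)\ge\frac34\kappa^2-\nu_{N^*}(10\ell)>\nu_{N^*}(10\ell)$.

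Suppose inductively that $\eta_{k-1}\le t_0\le\eta_{k-1}+2N^*$. This holds initially for $k=1$. By the first property, nothing is reported up to time $\eta_k$. Since $\Delta\ge4N^*$, the window $(\eta_k-2N^*,\eta_k+2N^*]$ lies after $t_0$. By the second property, the next report falls in $(\eta_k,\eta_k+2N^*]$. This continues the induction. After the $K$th report, the first property excludes any further one. ∎

**Proof of Theorem 3.** For balanced schedules, $\mathcal E$ holds surely with $D=10$ and $\bar L=\Pi/(12n)$. Then $\Omega=120\,\ell$ and $\|\bar L^+\|_F\le12n^{3/2}$. With $N=\Delta/2$ we have $\mu N=m/12$, so $N\ge N_0$.

Reject when $U(\Delta,N)>\nu_N(7)$. By Proposition 2, both errors are below $0.04$ once $\kappa^2\ge3\nu_N(7)$. Substituting (3) into (4) gives the upper bounds in (a) and (c). Omitting the last term of (4), as Proposition 2 allows for oblivious schedules, gives the upper bound in (b).

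For (d), solve the equation in Step 2 of Algorithm 1 on each whole segment. The two solutions depend only on the tables. By (11) below, each has Euclidean error at most $6\Lambda\|S\|_2/m$, where $\mathbb E\|S\|_2^2\le nm$. By Markov's inequality, thresholding the distance between them succeeds when $\kappa^2\ge Cn/m$.

The lower bounds are Propositions 3–6. ∎

### A.2 Main propositions

**Proposition 1 (Tree expansion).** Let $\hat h=\sum_bH_{1,b}$ be defined by Step 5 of Algorithm 1, and let $h\in\mathbb R^n$. There are matrices $V_1=I,V_2,\dots,V_{J+1}$, where $V_j$ depends only on $h$ and on $(Z_i,\mathcal T_{i,\cdot})_{i<j}$, such that
$$\hat h-h=\sum_{j=1}^JV_j\Big(Z_j+\sum_k\mathcal T_{j,k}[h,\dots,h]-h\Big)-V_{J+1}h .$$
For $j\ge2$, the range of $V_j$ lies in the span of the values of the maps $\mathcal T_{1,k}$.

Suppose further that (7) holds, that $h$ and all $Z_j$ have sup norm at most $3\varepsilon$, and that $48\chi\Lambda^3\varepsilon\le\varrho^2\le1/4$. Then $\|V_{j+1}\|_{p\to p}\le\varrho^j$ for $p\in\{2,\infty\}$.

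**Proof.** We grow plane trees from a single open slot. At step $i$, the leftmost open slot is replaced by a node labeled $i$. This node is either a leaf ($k_i=0$) or has $k_i$ new open slots as children, with $2\le k_i<s$. A tree is *finished* when no open slot remains.

To evaluate a tree, put $Z_i$ at leaf $i$, apply $\mathcal T_{i,k_i}$ at internal node $i$, and put $h$ in each open slot. The labels are in depth-first order, so each finished subtree uses an interval of labels. Step 5 therefore says that $H_{1,b}$ is the sum of the values of all finished trees with $b-1$ nodes.

Let $\hat h_j$ be the sum over finished trees with at most $j$ nodes. Let $V_{j+1}v$ be the sum over unfinished trees with $j$ nodes, where $v$ replaces $h$ in the leftmost open slot. Carrying out step $j$ in all possible ways gives
$$\hat h_j+V_{j+1}h=\hat h_{j-1}+V_j\Big(Z_j+\sum_k\mathcal T_{j,k}[h,\dots,h]\Big).$$
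Summing over $j$, with $\hat h_0=0$ and $\hat h_J=\hat h$, proves the identity. The claim on the range holds because an unfinished tree with at least one node has an internal root.

For the norm bound, take an unfinished tree with $j$ nodes, of which $j_0$ are leaves. Put $\sigma=\sum_{k_i\ge2}(k_i-1)$. The tree has $1+\sigma$ leaves and open slots in total, and at least one is an open slot. Hence $j_0\le\sigma$.

Apply (7), using the $p$-norm along the path to the marked slot and the sup norm elsewhere. The linear map of this tree has norm at most
$$\prod_{k_i\ge2}\chi\Lambda^2(6\Lambda\varepsilon)^{k_i-1}.$$
Multiplying by $(2/\varrho)^{\sigma-j_0}\ge1$ bounds this by $\prod_{i\le j}\pi(k_i)$, where
$$\pi(0)=\varrho/2,\qquad \pi(k)=\chi\Lambda^2(12\Lambda\varepsilon/\varrho)^{k-1}\quad(k\ge2).$$
We have $\sum_{k\ge2}\pi(k)\le24\chi\Lambda^3\varepsilon/\varrho\le\varrho/2$. The sequence $(k_1,\dots,k_j)$ determines the tree, so summing over trees gives at most $\varrho^j$. ∎

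**Proposition 2 (Deviation of the statistic).** Let $N\ge N_0$ and $u\ge1$. Suppose the scores are constant on $(t-2N,t]$ and on $(t,t+2N]$, and let $\delta=\theta^*(t)-\theta^*(t+1)$, which may be zero. Outside a subset of $\mathcal E$ of probability $32e^{-u}+(nT)^{-10}$,
$$\big|U(t,N)-\|\delta\|_2^2\big|\le\tfrac14\|\delta\|_2^2+\nu_N(u).$$
For oblivious schedules, the last term of (4) may be omitted.

**Proof.** By Theorem 1,
$$U=\langle\delta+\xi_1-\xi_3+r_1-r_3,\ \delta+\xi_2-\xi_4+r_2-r_4\rangle .$$
Every product of two error terms involves two different intervals. Put $\Sigma=2C_1\bar L^+/N$.

By (2), $|\langle\delta,\xi_i\rangle|\le\|\delta\|_2\sqrt{2u\|\Sigma\|}$ except with probability $2e^{-u}$.

For $i<j$, let $g$ be an independent standard Gaussian vector. Applying (2) first to $\xi_j$ and then to $\xi_i$ gives, for $|\alpha|\le1/(2\|\Sigma\|)$,
$$\mathbb Ee^{\alpha\langle\xi_i,\xi_j\rangle}\le\mathbb Ee^{\alpha^2\xi_i^\top\Sigma\xi_i/2}=\mathbb Ee^{\alpha\langle\xi_i,\Sigma^{1/2}g\rangle}\le\mathbb Ee^{\alpha^2g^\top\Sigma^2g/2}\le e^{\alpha^2\|\Sigma\|_F^2}.$$
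Hence $|\langle\xi_i,\xi_j\rangle|\le C(\|\Sigma\|_F\sqrt u+\|\Sigma\|u)$ except with probability $2e^{-u}$.

Outside a subset of $\mathcal E$ of probability $(nT)^{-10}$, all four intervals satisfy $\|r_i\|_\infty\le\beta_N$ and $\|\xi_i\|_\infty\le C\sqrt{\ell/(\mu N)}$. Then
$$|\langle\delta,r_i\rangle|\le\|\delta\|_2\sqrt n\,\beta_N,\qquad |\langle r_i,r_j\rangle|\le n\beta_N^2,\qquad |\langle\xi_i,r_j\rangle|\le Cn\beta_N\sqrt{\ell/(\mu N)} .$$
Adding the bounds and using $ab\le a^2/32+8b^2$ proves the first claim.

For an oblivious schedule, condition on all the pairs. The four intervals are then independent. So for $i\ne j$, (2) gives
$$|\langle\xi_i,r_j\rangle|\le\|r_j\|_2\sqrt{2u\|\Sigma\|}\le n\beta_N^2+u\|\Sigma\|$$
except with probability $2e^{-u}$. ∎

#### A common construction for the lower bounds

Call $n_0=\lfloor n/3\rfloor$ of the items *probes* and the other $n'=n-n_0$ items *anchors*. Give each probe two anchors of its own. For large $n'$ there is a 4-regular graph on the anchors with second adjacency eigenvalue at most $2\sqrt3+o(1)$ (Friedman, 2008). Its algebraic connectivity is at least $1/2$.

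In each round, every probe plays one or two games against its own anchors. The remaining games run through the $2n'$ edges of the anchor graph in a fixed cyclic order, so each edge is played once or twice. No item then plays more than 10 games.

Let $f$ have mean zero over the anchors. If probe $i$ plays anchor $o$, then $f_i^2\le2f_o^2+2(f_i-f_o)^2$. Therefore
$$\|f\|_2^2\le3\sum_{\text{anchors}}f_o^2+2\sum_{\text{probe games}}(x_t^\top f)^2\le6f^\top L_rf .$$
Every such schedule is thus balanced.

The anchors' scores are fixed and equal under both hypotheses, so games between anchors carry no information. The probes receive independent random scores and scheduling rules. The total variation distance between the two resulting mixtures is at most $n_0$ times the distance for one probe.

We state scores before centering. They are uniformly $o(1)$, so the centered vectors lie in $\Theta_B$. Only probes move, so centering keeps at least $2/3$ of the squared jump.

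By Le Cam's method, $\kappa_*\ge\kappa$ whenever the mixtures are within total variation $1/2$ and the jump is at least $\kappa$ with prior probability at least $0.9$. Throughout, set
$$d=\lceil\log n\rceil,\qquad \zeta=10^{-2}(dm)^{-1/2}.$$
Unless stated otherwise, each probe plays one game per round. Its outcomes in the two segments are denoted by $Y_1$ and $Y_2$.

**Proposition 3 (The parametric term).** For every link satisfying Assumption 1, and already for oblivious schedules, $\kappa_*^2\ge c\sqrt n/m$.

**Proof.** Under the null, all scores are zero. Under the alternative, each probe's win probability in the second segment becomes $(1\pm v)/2$, with independent fair signs and $v^2=1/(m\sqrt{n_0})$. Then
$$1+\chi^2=\Big[\tfrac12(1+v^2)^m+\tfrac12(1-v^2)^m\Big]^{n_0}\le\cosh(mv^2)^{n_0}\le e^{1/2}.$$
So the total variation distance is below $1/2$. Each probe's score moves by at least $v/(2\Lambda)$. ∎

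#### A rough link

Fix a smooth odd function $\phi$ with $\phi(u+1)=-\phi(u)$, such that $\phi=0$ on $[-\frac18,\frac18]$ and $\phi=1$ on $[\frac38,\frac58]$. Put $\beta=\zeta^s$ and $\alpha=\min\{1,1/(8B)\}$. On $[-2B,2B]$ define
$$\psi(u)=\tfrac12+\alpha\{u+\beta\phi(u/\zeta)\}.$$
For large $n$ we have $\beta\le\zeta/16$ and $\psi'\ge\alpha/2$. The perturbation $\zeta^s\phi(u/\zeta)$ has $s$-Hölder norm bounded independently of $\zeta$. Hence $\psi\in\Psi(s,\Lambda)$.

Say that a game has *level* $v$ if the probe wins it with probability $\frac12+\alpha v$. Let $P_v$ be the law of $m$ such games.

Each probe has a *flat* anchor of score $0$ and a *rough* anchor of score $-\zeta/2$. A probe with score $k\zeta+z$, where $k$ is an integer and $0\le z\le\zeta/8$, has level
$$k\zeta+z\ \text{ against the flat anchor},\qquad k\zeta+z+\zeta/2+(-1)^k\beta\ \text{ against the rough anchor}.$$
In the first segment, every probe plays its flat anchor.

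Let $k\sim\mathrm{Bin}(d,1/2)$. Write $Q^{\rm ev}(z)$ and $Q^{\rm od}(z)$ for the mixtures of $P_{k\zeta}\otimes P_{k\zeta+z}$ given that $k$ is even and odd, respectively. By Lemma 4,
$$\|Q^{\rm ev}(z)-Q^{\rm od}(z)\|_1\le2n^{-4}\qquad\text{for }|z|\le\zeta .\tag{9}$$

**Proposition 4 (Oblivious schedules).** For this link, $\kappa_*^2\ge c\,n\zeta^{2s}$.

**Proof.** In the second segment, every probe plays its rough anchor.

Under the null, draw $k$ conditioned to be even, and give the probe the constant score $k\zeta$. Its outcomes have law $Q^{\rm ev}(\zeta/2+\beta)$.

Under the alternative, draw $k$ conditioned to be odd, and let the score move from $k\zeta$ to $k\zeta+2\beta$. The outcomes have law $Q^{\rm od}(\zeta/2+\beta)$.

By (9), the two mixtures are within total variation $n^{-3}$, while every probe moves by $2\beta$. ∎

**Proposition 5 (Adaptive schedules).** For this link, $\kappa_*^2\ge c\,n\zeta^{s+1}$.

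**Proof.** Let
$$M=\lfloor\zeta/(16\beta)\rfloor,\qquad q=\frac1{10M},\qquad z_l=2l\beta\quad(0\le l\le M).$$
Then $\zeta/16\le z_M\le\zeta/8$. Each probe is *special* with probability $q$ and *ordinary* otherwise. It plays a single anchor throughout the second segment.

- A special probe starts with score $k\zeta$, where $k$ is conditioned to be even, and it chooses the rough anchor. Its score stays fixed under the null and rises by $z_M$ under the alternative.
- An ordinary probe has the constant score $k\zeta+z_l$, with $k\sim\mathrm{Bin}(d,1/2)$ and $l$ uniform on $\{1,\dots,M\}$. Under the alternative it chooses its anchor by a fair coin. Under the null it chooses the rough anchor with probability
$$\frac12+(-1)^k\frac{2qM}{1-q}\,\lambda\,\mathbf 1\{\lambda\le2\},\qquad \lambda=\frac{P_{k\zeta}(Y_1)}{P_{k\zeta+z_l}(Y_1)} .$$
This is a valid probability because $4qM/(1-q)\le1/2$.

We compute the null law minus the alternative law of $(Y_1,\text{anchor},Y_2)$.

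Each pair consisting of a parity of $k$ and an index $l$ has prior mass $(1-q)/(2M)$. It therefore enters the difference with coefficient $\pm q$. The factor $\lambda$ replaces the law of $Y_1$ by $P_{k\zeta}$. By Lemma 5, dropping the indicator changes the difference by at most $8qMn^{-6}$ in $L^1$.

After dropping it, the difference on the flat anchor is
$$-q\sum_{l=1}^M\big[Q^{\rm ev}(z_l)-Q^{\rm od}(z_l)\big].$$
On the rough anchor, put $a_l=\zeta/2+z_l+\beta$, and note that $\zeta/2+z_l-\beta=a_{l-1}$. The ordinary and special probes together contribute
$$q\sum_{l=1}^M\big[Q^{\rm ev}(a_l)-Q^{\rm od}(a_{l-1})\big]+q\big[Q^{\rm ev}(a_0)-Q^{\rm ev}(a_M)\big]=q\sum_{l=0}^{M-1}\big[Q^{\rm ev}(a_l)-Q^{\rm od}(a_l)\big].$$
By (9), both differences have norm at most $2qMn^{-4}$. The full mixtures are thus within total variation $n^{-3}$.

If $qn_0\ge40$, Chebyshev's inequality gives at least $qn_0/2$ special probes with probability at least $0.9$. The squared jump is then at least $qn_0z_M^2/3\ge c\,n\beta\zeta$.

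If $qn_0<40$, then $n\beta\zeta\le Cqn_0\zeta^2\le C/m$, and the claim follows from Proposition 3. ∎

**Proposition 6 (Table tests).** For every link satisfying Assumption 1, table tests under adaptive schedules have $\kappa_*^2\ge c\,n\zeta^2$.

**Proof.** All anchors have score zero, and each probe uses only one of its anchors. We parametrize a probe by its win probability $p$, drawn uniformly from $\mathcal P=[\frac12,\frac12+\zeta]$. In this proof $P_p$ denotes the law of i.i.d. Bernoulli$(p)$ outcomes.

In the second segment, the probe first plays one game in each of $m/2$ rounds. It then chooses $j\in\{2,3\}$ and plays $j-1$ games in each remaining round, for a total of $jm/2$ games. Its second table records $j$ and its number of wins $S$. The choices of $j$ also determine how often each pair of anchors meets.

Under the null, $p$ is constant and $j$ is chosen by a fair coin. Under the alternative, $p$ is redrawn at time $\Delta$ with probability $q=1/20$. For large $n$, the squared jump then exceeds $c\,n\zeta^2$ with probability at least $0.9$.

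Fix $Y_1$. Let $f(p)=P_p(Y_1)/\zeta$, and let $\bar f$ be the average of $f$ over $\mathcal P$. The joint density of $Y_1$ and the second-segment value of $p$ is $f$ under the null. Under the alternative it is $f+g$, where $g=q(\bar f-f)$. The function $G(p)=\int_{1/2}^pg$ vanishes at both ends of $\mathcal P$.

Call $Y_1$ *good* if $\max f\le2\min f$. By Lemma 5, this fails with probability at most $2n^{-6}$ under either hypothesis. For good $Y_1$, we have $|g|\le qf$ and $|G|\le q\zeta f$.

Let $\sigma$ be the derivative in $p$ of the log-likelihood of the first $m/2$ outcomes of the second segment, and put $\tilde\sigma=\sigma\mathbf 1\{\zeta|\sigma|\le1\}$. Under the alternative, use a fair coin if $Y_1$ is not good. If it is good, choose $j$ with probability
$$\frac{f/2+b_j(g+jG\tilde\sigma)}{f+g},\qquad b_2=3,\quad b_3=-2 .$$
These numbers sum to one, because $b_2+b_3=1$ and $2b_2+3b_3=0$. They are nonnegative, because $|b_j|(1+j)q\le9/20$.

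For good $Y_1$, the alternative minus the null probability of $(Y_1,j,Y_2)$ equals
$$b_j\int_{\mathcal P}(g+jG\tilde\sigma)P_p(Y_2)\,dp .$$
Replace $\tilde\sigma$ by $\sigma$, and sum over all $Y_2$ with $S$ wins. By exchangeability, $j\,\mathbb E[\sigma\mid S]=\partial_p\log P_p(S)$. The sum is therefore
$$b_j\int_{\mathcal P}\partial_p\big(G(p)P_p(S)\big)\,dp=0 .$$

By Cauchy–Schwarz and Lemma 5, the replacement costs at most
$$12q\sup_p\mathbb E_p\big[\zeta|\sigma-\tilde\sigma|\big]\le n^{-3}$$
in $L^1$. Summing over probes, the laws of the tables are within total variation $O(n^{-2})$. ∎

### A.3 Technical lemmas

**Lemma 1 (Azuma–Hoeffding).** Let $\alpha_t$ be determined by $(\mathcal F_{t-1},x_t)$. Suppose that, given $(\mathcal F_{t-1},x_t)$, the variable $\omega_t$ is centered and lies in an interval of length $\Lambda$. Then $\exp\big(\sum\alpha_t\omega_t-\Lambda^2\sum\alpha_t^2/8\big)$ is a supermartingale. In particular,
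$$\mathbb P\Big(\Big|\sum\alpha_t\omega_t\Big|\ge\Lambda\sqrt{uv/2},\ \sum\alpha_t^2\le v\Big)\le2e^{-u}.$$

**Proof.** Apply Hoeffding's lemma conditionally, and then Markov's inequality. ∎

**Lemma 2 (Weights).** Consider a block of $2R$ rounds with $\rho\le1/(2D)$. Each $w_t$ is orthogonal to $\mathbf 1$ and depends only on the pairs up to time $t$. On $\mathcal E$:

(i) $\big\|\sum_tw_tx_t^\top-\Pi\big\|\le(nT)^{-20}$;

(ii) $\sum_tw_tw_t^\top\preceq16\bar L^+/(RW)$;

(iii) the matrix $\sum_t|w_t||x_t|^\top$, with absolute values taken entrywise, has all row and column sums at most $640\,\Omega$. Its $\ell_2$ and $\ell_\infty$ operator norms obey the same bound.

**Proof.** Each $A_t$ is symmetric and doubly stochastic. This and the definition of $w_t$ give the first statement.

Consider a vector that starts a round at $f$ and is multiplied by $A_t$ at each game. Let $d_t$ be its inner product with $x_t$ just before game $t$. That game lowers its squared norm by $2\rho(1-\rho)d_t^2\ge\rho d_t^2$.

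During the round, coordinate $i$ moves by at most $\rho S_i$, where $S_i$ is the sum of $|d_t|$ over the games of item $i$. The degree bound and Cauchy–Schwarz give
$$\sum_t(x_t^\top f-d_t)^2\le2\rho^2D\sum_iS_i^2\le4\rho^2D^2\sum_td_t^2\le\sum_td_t^2 .$$
Consequently, within one round,
$$Wf^\top\bar Lf\le\sum_t(x_t^\top f)^2\le4\sum_td_t^2 .\tag{10}$$

(i) Telescoping gives
$$\sum_tw_tx_t^\top=I-\frac1R\sum_{i<R}A_{\tau_i+1}\cdots A_{\tau_{2R}} .$$
By (10), each round multiplies squared norms on $\mathbf 1^\perp$ by at most $1-\rho W\mu/4$. Each product spans at least $R$ rounds. Its norm on $\mathbf 1^\perp$ is therefore at most $e^{-R\rho W\mu/8}=(nT)^{-20}$.

(ii) Fix $a\perp\mathbf 1$. Start a vector at zero. Add $a/R$ at the beginning of each of the first $R$ rounds, and multiply by $A_t$ at each game. For this process, $a^\top w_t=\rho d_t$.

Let $f^i$ be the vector just after the $i$th addition, and let $Q=\sum d_t^2$ over the whole block. That addition raises the squared norm by at most $2\langle f^i,a\rangle/R$. The final squared norm is nonnegative, so by Cauchy–Schwarz and (10),
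$$\rho Q\le\frac2R\sum_i\langle f^i,a\rangle\le\frac2R\sqrt{a^\top\bar L^+a}\,\Big(R\sum_i(f^i)^\top\bar Lf^i\Big)^{1/2}\le4\sqrt{\frac{Q\,a^\top\bar L^+a}{RW}} .$$
Hence $\sum_t(a^\top w_t)^2=\rho^2Q\le16\,a^\top\bar L^+a/(RW)$.

(iii) We have $\|w_t\|_1\le2\rho$, and each item plays at most $2RD$ games. So the column sums are at most $4\rho RD$.

For row $k$, run the process of (ii) with $a=e_k$. Its value $f(t)$ before game $t$ is nonnegative with total mass at most one, and $|w_{t,k}|\le\rho|x_t|^\top f(t)$.

Within one round, put $\Gamma=\sum_t|x_t|^\top f(t)$, and let $\bar f_i$ be the largest value of coordinate $i$. In each game, a coordinate gains at most $\rho$ times the opponent's coordinate. Thus $\sum_i\bar f_i\le1+\rho\Gamma$. Also $\Gamma\le D\sum_i\bar f_i$. Since $\rho D\le1/2$, it follows that $\Gamma\le2D$.

The row sums are therefore at most $8\rho RD=640\,\Omega$. The $\ell_2$ bound follows from the Schur test. ∎

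**Lemma 3 (Pilot estimate).** Outside a subset of $\mathcal E$ of probability $(nT)^{-20}$,
$$\|\tilde\theta-\theta\|_\infty\le C\ell\sqrt{\Omega/(\mu N)} .$$

**Proof.** The extended link has derivative in $[1/\Lambda,\Lambda]$. On $\mathcal E$, the pilot equation is the first-order condition of a strongly convex function on $\mathbf 1^\perp$, so it has a unique solution $\vartheta$. By the mean value theorem,
$$L(\vartheta-\theta)=S:=\sum_tx_t\big(y_t-\psi(x_t^\top\theta)\big),\tag{11}$$
where $L$ is the Laplacian of the games used, with edge weights at least $1/\Lambda$. For block 0, $\lambda_2(L)\ge\mu N/(10\Lambda)$.

The matrices $e^{-uL}$ are stochastic and $S\perp\mathbf 1$. Therefore
$$\|L^+S\|_\infty\le\|S\|_\infty\int_0^\infty\min\{1,\sqrt n\,e^{-u\lambda_2(L)}\}\,du=\frac{1+\frac12\log n}{\lambda_2(L)}\|S\|_\infty .$$
On $\mathcal E$, each item plays at most $DN/W$ games in the block. Lemma 1 gives $\|S\|_\infty\le C\sqrt{\ell DN/W}\le C\sqrt{\Omega\mu N}$ outside the stated probability.

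Clipping does not increase the error, and recentering at most doubles it. ∎

**Lemma 4 (Even and odd mixtures).** Let $P_v$ be the law of at most $2m$ independent Bernoulli variables with means $p_t+\alpha v$, where $0<\alpha\le1$. Suppose these means lie in $[\frac14,\frac34]$ for $0\le v\le d\zeta$. Then the mixtures of $P_{k\zeta}$ over $k\sim\mathrm{Bin}(d,1/2)$, conditioned on even and on odd $k$, differ by at most $2n^{-4}$ in $L^1$.

**Proof.** The difference is $2^{1-d}\sum_k(-1)^k\binom dkP_{k\zeta}$. This is a finite difference of order $d$, so its norm is at most $2^{1-d}\zeta^d\sup_v\|\partial_v^dP_v\|_1$.

Let $\sigma_t$ be the derivative in $v$ of the log-likelihood of the $t$th variable. Under $P_v$ these are independent and centered, with variance at most 6. Each factor of $P_v$ is affine in $v$, so
$$\partial_v^dP_v=d!\,P_v\sum_{|A|=d}\ \prod_{t\in A}\sigma_t .$$
The products are orthogonal. Hence
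$$\|\partial_v^dP_v\|_1\le d!\Big\{\binom{2m}d6^d\Big\}^{1/2}\le(12dm)^{d/2}.$$
The difference thus has norm at most $2(3dm\zeta^2)^{d/2}\le2e^{-4d}\le2n^{-4}$. ∎

**Lemma 5 (Flat likelihoods).** Let $\mathcal P\subset[\frac14,\frac34]$ be an interval of length $\zeta$. Let $Y$ consist of $m'\le m$ independent Bernoulli$(p)$ variables, with $p\in\mathcal P$. With probability at least $1-2n^{-6}$,
$$\sup_{p'\in\mathcal P}\zeta\,|\partial_{p'}\log P_{p'}(Y)|\le\tfrac12 .$$
On this event, the likelihood varies by a factor less than 2 over $\mathcal P$.

**Proof.** Let $S$ be the number of successes. The derivative equals $(S-m'p')/(p'(1-p'))$, so its absolute value is at most $6(|S-m'p|+m\zeta)$. By Hoeffding's inequality, $|S-m'p|\le\sqrt{3m\log n}$ with the stated probability. Finally, $6\zeta(\sqrt{3m\log n}+m\zeta)<1/2$ by the choice of $\zeta$. ∎
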